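# Biased random satisfiability problems: The critical bias at positive temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random $K$-SAT in which each literal is negated with probability $p$, at a finite inverse temperature $\beta$. We ask how small $p$ must be for the replica symmetric free energy to be exact at *all* clause densities. For every $K\ge2$ we prove that $p\le c(1+\beta)^{-2}e^{-\beta}$ suffices, with $c>0$ depending only on $K$. For all sufficiently large $K$, we prove that only the power of $\beta$ can be improved. Indeed, for large $\beta$ and $p=C\beta^{-1/(K-1)}e^{-\beta}$, with $C$ depending only on $K$, there is a density in the UNSAT phase at which every replica symmetric solution gives the wrong free energy. For these $K$, the highest temperature at which replica symmetry breaks is asymptotic to $1/\ln(1/p)$ as $p\to0$.

## I. Introduction

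Random $K$-SAT is a standard model for relating phase transitions to the typical difficulty of optimization. Ramezanpour and Moghimi-Araghi [1] made it tunable by negating each literal with probability $p$. They derived the replica symmetric (RS) free energy and predicted that the satisfiability threshold grows like $p^{-(K-1)}$. From numerical survey propagation for $K=3$, they also reported that replica symmetry breaking disappears from the SAT phase below $p^*\approx0.17$.

Can a sufficiently strong bias really remove the broken phase? Is the RS free energy then exact even at arbitrarily large density? How does the required bias depend on temperature? We answer these questions at positive temperature, the last one for large $K$.

Larsson and Markström [2] proved the scaling $p^{-(K-1)}$, and Ref. [3] studied the biased model on trees. Proofs of the RS formula for $K$-SAT treat the unbiased model, or general diluted models, under an upper bound on the density. This includes the results of Talagrand [4], Panchenko [5], Montanari and Shah [6], and Biswas, Chen and Sen [7]. For unbiased formulas with large $K$ at zero temperature, He, Li and Yang [8] recently reached the condensation threshold. In the other direction, Ref. [9] proves symmetry breaking near the unbiased threshold for large $K$ and $\beta$. The Mézard–Parisi formula, now established for even-arity models and unbiased $K$-SAT [10], does not say when its RS level suffices. We know of no earlier rigorous bounds on the critical bias.

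We first show, for every $K\ge2$, that a positive critical bias $p^*(\beta)$ exists at every positive temperature. Below it the RS formula of Ref. [1] is exact with no restriction on the density. We then show, for large $K$, that $\ln p^*(\beta)=-\beta-\Theta(\ln\beta)$ as $\beta\to\infty$. For such $K$, no fixed bias works at all temperatures and densities.

We use the interpolation bound [11,12], the cavity scheme of Aizenman, Sims and Starr [13], the pinning lemma [14], and the counting of locally extremal assignments [15]. Proving replica symmetry by contracting cavity equations goes back to Refs. [4,5]. The new ingredients are a contraction that is uniform in the density, and an energy bound valid for every RS fixed point.

Section II defines the model and states the results. Section III recalls the replica bound. Sections IV and V prove that the RS formula is exact, Section VI proves that it fails, and Section VII concludes.

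## II. The problem definition

A formula on $N$ variables has a Poisson number of clauses, with mean $\alpha N$. Each clause has $K$ literals on independent uniform variables, each negated independently with probability $p\in(0,1/2]$. Let $\mathcal H(\tau)$ be the number of clauses violated by the assignment $\tau$, and put
$$Z=\sum_\tau e^{-\beta\mathcal H(\tau)},\qquad \Phi_N=\frac1N\,\mathbb E\ln Z .$$
Fixing the number of clauses, or forbidding repeated variables in a clause, changes $\Phi_N$ by $o(1)$. Throughout,
$$k=K-1,\quad q=1-p,\quad L=\ln(1/p),\quad \varepsilon=e^{-\beta},\quad \theta=1-\varepsilon,\quad\lambda=K\alpha .$$

Let $\pi$ be a law on $[0,1]$, describing the probability $m$ that a variable is false. A random literal is then false with probability $\ell$, where $\ell=m$ with probability $q$ and $\ell=1-m$ with probability $p$. Let $\eta$ and $\zeta$ be products of $k$ and of $K$ independent copies of $\ell$. With all inputs independent, define
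$$A=\prod_{a=1}^{\mathrm{Po}(\lambda q)}(1-\theta\eta_a),\qquad B=\prod_{b=1}^{\mathrm{Po}(\lambda p)}(1-\theta\eta_b). \tag{1}$$
These are the weights of the values false and true of a new variable. They come from its positive and its negated occurrences, respectively. The RS functional is
$$\mathcal P(\pi)=\mathbb E\ln(A+B)-\alpha k\,\mathbb E\ln(1-\theta\zeta).$$

We call $\pi$ a *fixed point* if $A/(A+B)$ has law $\pi$. This is the RS solution of Ref. [1], written in Bethe form. We say that RS is *exact* if $\Phi_N\to\mathcal P(\pi)$ for some fixed point $\pi$.

**Theorem 1.** *For every $K\ge2$ there is $c_K>0$ with the following property. If $0<p\le1/2$, $\beta>0$ and $p\,e^{\beta}L^2\le c_K$, then for every $\alpha>0$,*
$$\lim_{N\to\infty}\Phi_N=\min\{\mathcal P(\pi):\pi\text{ is a fixed point}\}.$$

**Theorem 2.** *There is $K_0$ such that every $K\ge K_0$ has constants $C_K,p_K>0$ with the following property. If $p\le p_K$,*
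$$\alpha=\frac{\ln\ln K+3}{K}\,p^{-(K-1)},\qquad L-\frac{\ln L}{K-1}+C_K\le\beta\le1.1L,$$
*then $\limsup_N\Phi_N<\mathcal P(\pi)$ for every fixed point $\pi$.*

Let $p^*(\beta)$ be the supremum of the $p_0\le1/2$ such that RS is exact for all $p\le p_0$ and all $\alpha$. Let $\beta_c(p)$ be the infimum of the $\beta$ at which RS is not exact for some $\alpha$. For $K\ge K_0$, large $\beta$ and small $p$, the theorems give
$$c\,\beta^{-2}e^{-\beta}\le p^*(\beta)\le C\,\beta^{-1/(K-1)}e^{-\beta},$$
$$L-2\ln L-C\le\beta_c(p)\le L-\frac{\ln L}{K-1}+C,$$
where $c$ and $C$ depend on $K$. The lower bounds hold for every $K\ge2$.

We often use two standard facts about a Poisson process of intensity $\varpi$. The first is
$$\mathbb E\prod_a f(a)=\exp\int(f-1)\,d\varpi. \tag{2}$$
The second is Mecke's formula: the expected sum over the points equals the integral against $\varpi$ of the effect of one added point.

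## III. Replica bound

For every law $\pi$ and every $N$,
$$\Phi_N\le\mathcal P(\pi). \tag{3}$$
For even $K$ this is Theorem 1 of Ref. [12]. That theorem covers clause weights $1-\theta f_1(\tau_1)\cdots f_K(\tau_K)$ with independent, identically distributed functions $f_j$. Here $f_j$ indicates that the $j$th literal is false. The proof uses evenness only in the inequality $x^K-Kxy^{K-1}+(K-1)y^K\ge0$. Our $f_j$ are nonnegative, so $x,y\ge0$, and the proof applies to every $K$.

**Lemma 3.** *If $\pi$ is a fixed point and $\limsup\Phi_N=\mathcal P(\pi)$, then*
$$\liminf_N\frac1N\,\mathbb E\min_\tau\mathcal H(\tau)\le e(\pi):=\alpha\,\mathbb E\frac{\varepsilon\zeta}{1-\theta\zeta}.$$

*Proof.* Hold $\pi$ fixed and vary the temperature. For $0<h<\beta$, Eq. (3) gives
$$\frac hN\,\mathbb E\min\mathcal H\le\Phi_N(\beta-h)-\Phi_N(\beta)\le\mathcal P_{\beta-h}(\pi)-\Phi_N(\beta).$$
Take a subsequence on which $\Phi_N(\beta)\to\mathcal P_\beta(\pi)$, and then let $h\to0$. This gives the bound $-\partial_\beta\mathcal P=-\varepsilon\,\partial_\theta\mathcal P$. By Mecke's formula and the fixed point property,
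$$\partial_\theta\mathbb E\ln(A+B)=-\lambda\,\mathbb E\frac{\zeta}{1-\theta\zeta}.$$
The second term of $\mathcal P$ contributes $+\alpha k$ times the same expectation, and $\lambda-\alpha k=\alpha$. ∎

## IV. Cavity method

Fix $K,\alpha,\beta,p$. We introduce parameters $n,\omega,T,J$, which tend to infinity in this order. In this section $o(1)$ refers to that iterated limit, in probability when the quantity is random.

Choose $N$ uniformly from $\{1,\dots,n\}$ and modify the system in three steps.

1. Add $\mathrm{Po}(\omega)$ random *short clauses*. These have $k$ literals, with the same sign law and the same penalty as the other clauses.
2. A *probe* is a uniform variable together with a uniform short clause. Its value records whether the variable is false and whether the clause is violated. Draw independent probes, their number being uniform in $\{0,\dots,T-1\}$. A *state* $s$ is a possible list of their values.
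3. Let $m_i(s)$ be the Gibbs probability, given $s$, that variable $i$ is false. Let $v_a(s)$ be the Gibbs probability, given $s$, that short clause $a$ is violated. Let $Q(s)=(x,\chi,\nu)$ consist of the averages of $m_i$, $m_i(1-m_i)$ and $v_a$ over $i$ and $a$. Multiply the weight of state $s$ by $e^{t\cdot Q(s)}$, with $t$ uniform in $[0,J]^3$.

Write $\hat Z_N$ for the new partition function and $\langle\cdot\rangle$ for the average over states with the new weights. Then
$$|\mathbb E\ln\hat Z_N-\mathbb E\ln Z|\le\beta\omega+3J. \tag{4}$$
We need four properties of this system.

**(a) States factorize.** Given $s$, any fixed number $r$ of fresh probes are independent, up to $o(1)$ in total variation.

This is the pinning lemma, and we recall its proof. Let $h_j\le\ln4$ be the mean conditional entropy of one probe value given $j$ others, before reweighting. It is nonincreasing in $j$. Given $j$ probe values, the mean relative entropy between the joint law of $r$ further values and the product of their marginals is $\sum_{i<r}(h_j-h_{j+i})$. The average of this over $j<T$ is at most $r^2\ln4/T$. Pinsker's inequality gives the claim, since reweighting costs a factor at most $e^{3J}$. Note that this error vanishes before $J\to\infty$.

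**(b) Almost all states have the same $Q$.** The derivative $\partial_{t_j}\langle Q_j\rangle$ is the variance of $Q_j$ over states. Since $0\le Q_j\le1$, this variance has mean at most $1/J$.

**(c) Adding a variable.** Consider the system on $N+1$ variables. With probability $1-o(1)$, its last variable occurs in no probe, in no short clause, and at most once in any clause. Delete this variable and discard the clauses in which it is positive. Turn the clauses in which it is negated into short clauses, and mark them.

The resulting *base system* carries the Gibbs measure conditioned on the deleted variable being true. Its Poisson means are $\alpha N+O(1)$ and $\omega+O(1)$, and $\omega\gg T$. So, up to $o(1)$ in total variation:

- the base system is a copy of the $N$-variable system;
- the marked clauses are $\mathrm{Po}(\lambda p)$ independent uniform picks among its short clauses;
- the discarded clauses are $\mathrm{Po}(\lambda q)$ fresh lists of $k$ literals.

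Now make the deleted variable false. This multiplies the weight of an assignment by $\varepsilon$ for each discarded list whose literals are all false, and by $1/\varepsilon$ for each violated marked clause. By (a), the conditional mean of this factor is $R(s)+o(1)$, where
$$R=A\Gamma,\qquad A(s)=\prod_{\text{discarded}}(1-\theta\eta_a(s)),\qquad \Gamma(s)=\prod_{\text{marked}}c_a(s).$$
Here $\eta_a(s)$ is formed from the marginals $m_i(s)$, and $c_a=1+(e^\beta-1)v_a\ge1$.

The number of factors is tight, and each lies in $[\varepsilon,1/\varepsilon]$. Applying (a) with one more probe shows that restoring the variable changes the conditional marginals by $o(1)$ on average. Hence $Q(s)$ changes by $o(1)$. So does $t\cdot Q(s)$, because these errors vanish before $J\to\infty$. Up to $o(1)$, we conclude that
$$m_{N+1}(s)=\frac{R(s)}{1+R(s)},\qquad\text{and the weight of $s$ is multiplied by }\ \frac{1+R(s)}{1+\langle R\rangle}. \tag{5}$$
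The short clauses were introduced to make this denominator at least one.

**(d) Adding a short clause.** In the same way, a uniform short clause may be regarded as a fresh clause added to the system. Put $\psi(s)=1-\theta\eta(s)$. Up to $o(1)$,
$$v=\frac{\varepsilon\eta}{\psi},\qquad c=\frac1\psi,\qquad\text{and the weight of $s$ is multiplied by }\ \frac{\psi(s)}{\langle\psi\rangle}. \tag{6}$$

The laws of $N$ and $N+1$ differ by $o(1)$, and the variables are exchangeable. Therefore the expectation of an average over variables can be computed from Eq. (5). That of an average over short clauses can be computed from Eq. (6). By (b), neither operation changes $\langle Q\rangle$ by more than $o(1)$. So these computations remain valid after multiplication by any continuous function of $\langle Q\rangle$.

Take a sequence of parameters along which the errors vanish and the finitely many bounded averages used below converge jointly in law with $\langle Q\rangle$. Condition on the limit of $\langle Q\rangle$. For almost every value of that limit, we may then treat $x,\chi,\nu$ as constants common to all states, and omit the $o(1)$ terms.

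## V. Replica symmetry at all densities

We now prove Theorem 1. Implicit constants in this section depend only on $K$. Put
$$\rho=p+(1-2p)x,\qquad\rho_2=\rho-\chi,\qquad z=pe^\beta/q,$$
$$u=\lambda q\theta\rho^k,\qquad w=u-\lambda q\theta^2\rho_2^k,\qquad g=\lambda p(e^\beta-1)\nu .$$
In each state, $\rho$ and $\rho_2$ are the means of $\ell$ and $\ell^2$. The hypothesis gives $zL^2\le2c_K$, so a small $c_K$ also forces $L$ to be large.

Take two independent states $s,s'$. A prime denotes evaluation at $s'$, and $\delta f=f-f'$. Given the system and the states, $(A,A')$ is independent of $(\Gamma,\Gamma')$. Equation (2) and the Cauchy–Schwarz inequality give
$$\mathbb EA=e^{-u},\qquad \mathbb EAA'\le\mathbb EA^2=e^{-u-w},\qquad\mathbb E\Gamma=e^g. \tag{7}$$

**Two a priori bounds.** Since $\psi\ge\varepsilon$, Eq. (6) gives $\nu=\mathbb E[\varepsilon\langle\eta\rangle/\langle\psi\rangle]\le\rho^k$. Hence
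$$g\le zu. \tag{8}$$
By Eq. (5) and $R\ge A$,
$$\chi=\mathbb E\frac{\langle R/(1+R)\rangle}{1+\langle R\rangle}\ge\mathbb E\Big\langle\frac{A}{(1+A)(1+\langle R\rangle)}\Big\rangle .$$
Use $e^uA$ as a probability density. By Eq. (7), under this density $A$ has mean $e^{-w}$ and $\langle R\rangle$ has mean at most $e^{g-w}$. The function $1/((1+a)(1+r))$ is convex and decreasing for $a,r\ge0$, so
$$\rho\ge\chi\ge\frac{e^{-u}}{(1+e^{-w})(1+e^{g-w})}. \tag{9}$$

**Distances between states.** From now on $\mathbb E$ also averages over $s,s'$, a uniform variable $i$ and a uniform short clause $a$. Let $\varphi(R)=2\sqrt{1+R}$, and define
$$D=\mathbb E(\delta m_i)^2,\qquad D_0=\mathbb E(\delta\sqrt{m_i})^2,\qquad D_1=\mathbb E(\delta\sqrt{1-m_i})^2,$$
$$D_c=\mathbb E(\delta\sqrt{c_a})^2,\qquad U=\mathbb E(\delta\varphi(R))^2,\qquad V=\mathbb E(\delta\sqrt R)^2 .$$
We will prove that $U=0$.

In Eq. (5), the weight of the pair of states is multiplied by at most $Y=(1+R)(1+R')$. For $m=R/(1+R)$,
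$$\begin{aligned}Y(\delta m)^2&=(\delta R)^2/Y\le(\delta\varphi)^2,\\ Y(\delta\sqrt m)^2&=\big(\sqrt{R+RR'}-\sqrt{R'+RR'}\big)^2\le(\delta\sqrt R)^2,\\ Y(\delta\sqrt{1-m})^2&=(\delta\varphi)^2/4.\end{aligned}$$
Thus
$$D\le U,\qquad D_0\le V,\qquad D_1\le U/4. \tag{10}$$

Next consider a fresh short clause. Changing its $k$ inputs from $s$ to $s'$ one at a time gives
$$|\delta\sqrt\psi|\le\sum_{j=1}^k y_j\,\big|\delta\sqrt{1-\theta\ell_j}\big| . \tag{11}$$
Here $y_j$ is the product of the other $k-1$ inputs, each evaluated at $s$ or $s'$. Given the system and the states, $y_j$ is independent of the $j$th input and $\mathbb Ey_j^2\le\rho^{k-1}$. Since $(\delta\sqrt{1-\theta\ell})^2\le\theta(\delta\sqrt{1-\ell})^2$, we get
$$\mathbb E(\delta\sqrt\psi)^2\le k^2\rho^{k-1}\theta\,(U+pV). \tag{12}$$

Equation (6) gives $D_c=\mathbb E[(\delta\sqrt\psi)^2/\langle\psi\rangle^2]$. Also $\langle\psi\rangle\ge1-\theta\langle\ell_j\rangle$ for each $j$. By Eq. (11),
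$$D_c\le k^2\rho^{k-1}\,\mathbb E\frac{(\delta\sqrt{1-\theta\ell})^2}{(1-\theta\langle\ell\rangle)^2}.$$
Negated literals contribute at most $p\theta e^{2\beta}D_0$ to this expectation. For a positive literal, bound one factor of the denominator below by $\varepsilon$ and apply Eq. (5) to what remains:
$$\mathbb E\frac{(\delta\sqrt{1-\theta m_i})^2}{1-\theta\langle m_i\rangle}=\mathbb E\frac{\big(\sqrt{(1+\varepsilon R)(1+R')}-\sqrt{(1+\varepsilon R')(1+R)}\big)^2}{(1+\varepsilon\langle R\rangle)(1+\langle R\rangle)}\le\theta^2V .$$
The last step holds because the radicands differ by $\theta(R'-R)$ and are at least $R'$ and $R$, respectively. Since $z\le1$, the two cases together give
$$\lambda pD_c\le2k^2zuV/\rho. \tag{13}$$

**The contraction.** Let $F=\prod f$ be a Poisson product with the same mean in both states. Equation (2) yields
$$\mathbb E(\delta\sqrt F)^2=2\,\mathbb EF\,\Big(1-e^{-\frac12\int(\delta\sqrt f)^2d\varpi}\Big)\le\mathbb EF\int(\delta\sqrt f)^2d\varpi .$$
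Put $\xi=ue^{-u}/\rho$. Equations (12) and (13) then give
$$\mathbb E(\delta\sqrt A)^2\le k^2\xi(U+pV),\qquad e^{-u}\,\mathbb E(\delta\sqrt\Gamma)^2\le2k^2ze^g\xi V. \tag{14}$$

For a given pair of states, let $\rho_{12}\le\rho_2$ be the mean of $\ell\ell'$. The mean of $(\delta m_i)^2$ is then $2(\rho_2-\rho_{12})$. The mean of $(\delta A)^2$ is
$$2e^{-2u}\big(e^{\lambda q\theta^2\rho_2^k}-e^{\lambda q\theta^2\rho_{12}^k}\big).$$
By convexity,
$$\mathbb E(\delta A)^2\le\kappa D,\qquad\kappa=\lambda q\theta^2k\rho_2^{k-1}e^{-u-w}. \tag{15}$$

Since $\delta\sqrt R=\sqrt\Gamma\,\delta\sqrt A+\sqrt{A'}\,\delta\sqrt\Gamma$ and $p\le z$, Eq. (14) implies
$$V\le2k^2e^g\xi\,(U+3zV). \tag{16}$$
The function $\varphi$ is $1$-Lipschitz in $R$ and $2$-Lipschitz in $\sqrt R$. Therefore
$$|\delta\varphi|\le\min\big\{\Gamma|\delta A|,\;2\sqrt\Gamma\,|\delta\sqrt A|\big\}+2\sqrt{A'}\,|\delta\sqrt\Gamma| .$$
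Use the first entry of the minimum when $\Gamma\le1.02$, and the second otherwise. Since $\Gamma\ge1$,
$$\mathbb E[\Gamma;\Gamma>1.02]\le51(e^g-1)\le51\,zu\,e^g.$$
Applying $(a+b)^2\le1.05a^2+21b^2$ with Eqs. (10), (14) and (15), we obtain
$$U\le1.1\,\kappa U+O(z)\big[ue^g\xi\,(U+pV)+e^g\xi V\big]. \tag{17}$$

It remains to bound the coefficients uniformly in $\alpha$.

*Case $u\le3L$.* Equation (8) gives $g\le0.01$, and Eq. (9) then gives $e^{-u}/\rho\le5$. Moreover
$$w\ge\lambda q\theta^2(\rho^k-\rho_2^k)\ge\lambda q\theta^2k\rho_2^{k-1}\chi.$$
Using Eq. (9) again,
$$\kappa\le we^{-w}\,\frac{e^{-u}}\chi\le e^g\,w\,(e^{-w}+2e^{-2w}+e^{-3w})\le\frac{7e^g}{3e}<0.87 .$$
Here each of the three terms was maximized separately.

*Case $u>3L$.* Since $\rho\ge p$ and $z\le1/6$, we have $e^g\xi\le ue^{-u/2}$. Also $\kappa\le k\xi<0.87$, because $L$ is large.

In both cases $\kappa<0.87$, $e^g\xi=O(L)$ and $ue^g\xi=O(L^2)$. Equation (16) now gives $V\le O(L)\,U$, and Eq. (17) becomes
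$$U\le\big(0.96+O(zL^2)\big)U .$$
For small $c_K$ this forces $U=0$, and hence $D=0$.

**The free energy.** We now drop the conditioning on $\langle Q\rangle$. We have shown that $m_i(s)=\langle m_i\rangle+o(1)$ for a random variable $i$ and a random state $s$. Let $\pi_N$ be the empirical law of the $\langle m_i\rangle$.

Remove the last variable from the $(N+1)$-variable system, together with all its clauses. What remains is again within $o(1)$ of the $N$-variable system. By (a) and $D=0$, restoring the variable has three effects, up to $o(1)$:

- it multiplies the partition function by $A+B$, formed as in Eq. (1) from $\pi_N$;
- it gives the variable the marginal $A/(A+B)$;
- it leaves $\pi_N$ unchanged.

For a continuous $f$, let $F(\pi)=\int f\,d\pi-\mathbb Ef(A/(A+B))$, with $A,B$ formed from $\pi$. Compute $\mathbb E[F(\pi_{N+1})\int f\,d\pi_{N+1}]$ at the last variable. This gives $\mathbb EF(\pi_N)^2=o(1)$. Hence every limit law of $\pi_N$ is supported on fixed points. These form a compact set, on which $\mathcal P$ is continuous.

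The system left after the removal has $\alpha N-\alpha k+o(1)$ full clauses on average. Adding $\mathrm{Po}(\alpha k+o(1))$ fresh clauses to it produces the $N$-variable system. Each of these multiplies the partition function by $1-\theta\zeta+o(1)$. The logarithms involved are uniformly integrable, so
$$\mathbb E\ln\hat Z_{N+1}-\mathbb E\ln\hat Z_N=\mathbb E\,\mathcal P(\pi_N)+o(1).$$
Since $N$ is uniform in $\{1,\dots,n\}$, the left side telescopes. By Eq. (4), $\liminf\Phi_N$ is at least the minimum of $\mathcal P$ over fixed points. Equation (3) supplies the matching upper bound. ∎

## VI. Replica symmetry breaking

Take the parameters of Theorem 2, and write $\gamma=\ln\ln K+3$. Then
$$\lambda=\gamma p^{-k},\qquad p^{1.1}\le\varepsilon\le e^{-C_K}pL^{1/k}.$$
We choose $K$ large, then $C_K$ large, and then $p$ small. Theorem 2 follows from Eq. (3), Lemma 3 and the next two lemmas.

**Lemma 4.** *With probability tending to one, every assignment violates more than $pN/(2K)$ clauses.*

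*Proof.* Put $N_0=pN/K$. Suppose some assignment violates at most $N_0/2$ clauses. Choose one whose set $S$ of false variables is minimal under inclusion, and write $|S|=tN_0$. By minimality, every $i\in S$ *supports* a clause, meaning a clause whose only true literal, up to repetition, is the negation of $i$.

With high probability there are $(\gamma+o(1))N_0$ fully negated clauses. The number $d_i$ of these containing $i$ is asymptotically $\mathrm{Po}(\gamma p)$. Bounded differences give $\sum_i(d_i-1)_+\le\gamma^2p^2N<N_0/4$ with high probability. Each satisfied clause of this kind meets $S$. Hence $t\ge\gamma-1$.

Now fix any $S$ with $t\ge\gamma-1$, and put $W=(1+(1-2p)t/K)^K$. The number of violated clauses is $\mathrm{Po}(\gamma WN_0)$. It is at most $N_0/2$ with probability at most $e^{-\gamma WN_0/2}$. Each $i\in S$ supports a clause with probability at most $2\gamma pW$. All these events involve disjoint classes of clauses, so they are independent.

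There are at most $(eK/(pt))^{tN_0}$ sets of this size. The expected number of admissible ones is therefore at most
$$\exp\{N_0[\,t\ln(6KW)-\gamma W/2\,]\}.$$
At $t=\gamma-1$, the ratio $W/(e^2\ln K)$ is close to one, so $t\ln(6KW)\le\gamma W/3$. This inequality persists for larger $t$, because $d\ln W/d\ln t\ge2$ and $\ln(6KW)\ge2$. Summing over the sizes gives a probability at most $Ne^{-N_0}$. ∎

**Lemma 5.** *Every fixed point satisfies $e(\pi)\le p/(4K)$.*

*Proof.* Here $O(\cdot)$ and $o(\cdot)$ refer to $p\to0$ and are uniform in $\pi$. The $O(\cdot)$ constants depend on $K$ but not on $C_K$. Use the variables of Eq. (1), with $R=A/B$ and $m=R/(1+R)$. Put $x=\mathbb Em$ and $\chi=\mathbb Em(1-m)$, and define $\rho,\rho_2,u,w$ as in Sec. V.

*Step 1: the typical scale.* Since $m\ge A/2$, we have $e^{-u}\le2x=O(pu^{1/k})$. Thus $u\ge L-O(\ln L)$, and $x/p\to\infty$.

For $0<a<1$ we have $ay\le1-(1-y)^a\le y$. With Eq. (2) this gives
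$$\mathbb EA^{a}\le e^{-au},\qquad\mathbb EB^{-a}\le\exp(up\varepsilon^{-a}/q).$$
Hence $p\le x\le\mathbb ER^{0.9}\le e^{-(0.9-o(1))u}$, so $u\le2L$. It follows that
$$x=(1+o(1))\rho\asymp pL^{1/k},\qquad\mathbb ER^{0.9}\le p^{0.9-o(1)}. \tag{18}$$

*Step 2: special variables.* Write $B=B_0B_1$, where $B_0$ comes from the fully negated clauses. Their number $n_0$ is $\mathrm{Po}(\gamma p)$. Call the variable *special* if $n_0\ge1$.

Every clause in $B_1$ has a positive literal, with some marginal $m_j$. For that clause,
$$(1-\theta\eta)^{-1/2}-1\le\frac{m_j}{\sqrt{1-m_j}}\prod_{i\ne j}\ell_i .$$
Also $m/\sqrt{1-m}\le R^{0.9}$ and $\lambda p\rho^{k-1}=O(L)$. So Eqs. (2) and (18) give
$$\mathbb EB_1^{-1/2}-1\le p^{0.9-o(1)}. \tag{19}$$

For a nonspecial variable, $m\le\sqrt{A/B_1}$. By Eq. (19) and independence,
$$\mathbb E[m;\ \text{nonspecial},\ B_1<1/2]\le e^{-u/2}p^{0.9-o(1)}=o(p).$$
For a nonspecial variable with $B_1\ge1/2$, we have $m\le\min(2A,2/3)$. Since $x/p\to\infty$, these facts imply $e^{-u}\ge x/3$ and $\chi\ge\rho/4$. Thus $w\ge u/4$ and $\mathbb EA^2=e^{-u-w}=o(p)$. Consequently
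$$\mathbb E[m^2;\ \text{nonspecial}]=o(p),\qquad\rho_2=O(p). \tag{20}$$

*Step 3: splitting $A$.* Since $\pi$ is a fixed point, each input in Eq. (1) can be sampled together with a label saying whether it is special. Write $A=A_0A_1$, where $A_1$ collects the clauses with a positive input literal on a nonspecial variable. By Eq. (20),
$$\frac{\mathbb EA_1^2}{(\mathbb EA_1)^2}\le\exp\big(\lambda k\rho_2^{k-1}o(p)\big)=1+o(1).$$
So $A_1/\mathbb EA_1\to1$ in probability. Also $\mathbb EA_1\ge e^{-u}\ge x/3$, and therefore
$$h:=\ln(\mathbb EA_1/\varepsilon)\ge C_K-O(1).$$
The clauses of $A_0$ form a Poisson process whose intensity $\varpi$ has total mass $O(1)$. Those with exactly $j$ positive inputs, all of them special, have mass at most $\binom kj\gamma^{j+1}$.

Let $\mu=\mathbb E[m\mid\text{special}]$. We claim that
$$1/\mu=O(1),\qquad\mu\le1/k. \tag{21}$$
A special variable has $n_0=1$ with probability $1-O(p)$. In that case
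$$B_0=1-\theta\prod_{j=1}^k(1-m_j)\le\varepsilon+\sum_{j=1}^km_j .$$
The events $A_0=1$, $A_1\ge\mathbb EA_1/2$ and $B_0\le2(\varepsilon+kx)$ are independent, and each has probability bounded below. Together they force $1/R=O(1)$. This proves the first bound.

For the second, put $m_0=A/(A+B_1)$. Its law is within $\gamma p$ of $\pi$ in total variation. When $n_0=1$,
$$m=\frac{m_0}{1-\theta\prod_{j=0}^k(1-m_j)}.$$
Let $M$ be a sum of $K$ independent samples from $\pi$. By symmetry,
$$K\mu\le\mathbb E\frac{M}{1-e^{-M}}+O(p)\le1+Kx+O(p)=1+o(1).$$

*Step 4: $A_0$ is often large.* Put $X=-\ln A_0=\sum_aX_a$, where $X_a=-\ln(1-\theta\eta_a)$. Let $\mathbb E^*$ denote expectation conditioned on the variable being special and reweighted by $m/\mu$. From $m\le R$ and $B_0\ge\varepsilon^{n_0}$,
$$X\le h+\ln\frac1m+\ln\frac{A_1}{\mathbb EA_1}+(n_0-1)\beta+\ln\frac1{B_1}.$$
The density $m/\mu$ is $O(1)$, and $m\ln(1/m)\le1$. Using Eq. (19), we get $\mathbb E^*X\le h+O(1)$.

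Adding a clause $a$ to $A_0$ multiplies $m$ by $(1-\theta\eta_a)/(1-\theta\eta_am)$. Mecke's formula therefore gives
$$\int X_a\,r(a)\,d\varpi\le h+O(1),\qquad r(a):=\mathbb E^*\frac{1-\theta\eta_a}{1-\theta\eta_am}. \tag{22}$$

We next show that $r$ is close to one on average. Suppose $a$ has $j$ positive inputs $m_1,\dots,m_j$. Put
$$y=\prod_im_i\ge\theta\eta_a,\qquad G=\sum_i(1-m_i)\le\ln(1/y),\qquad d=1-m.$$
Then
$$\frac{1-ym}{\sqrt y}=\sqrt y\,d+\Big(\frac1{\sqrt y}-\sqrt y\Big)\ge d+\frac12\ln\frac1y\ge\frac{d+G}2 ,$$
so
$$1-r(a)\le\mathbb E^*\frac{dy}{1-ym}\le2\sqrt y\;\mathbb E^*\frac d{d+G}.$$

Square this bound, using an independent copy $d'$ of $d$, and average over the inputs. The factor $y$ gives each $m_i$ the reweighted law, at the price of a factor $\mu^j$. Then $d,d',1-m_1,\dots,1-m_j$ are independent and identically distributed. The product $(d+G)(d'+G)$ is at least the sum of their $\binom{j+2}2$ pairwise products. By symmetry, $dd'/((d+G)(d'+G))$ has mean at most $1/\binom{j+2}2$. With Eq. (21),
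$$\int(1-r)^2d\varpi\le\sum_j\binom kj\gamma^{j+1}\mu^j\frac{8}{(j+1)(j+2)}\le8\gamma\sum_j\frac{\gamma^j}{(j+2)!}\le\frac{8e^\gamma}\gamma .$$

Call a clause *strong* if $\theta\eta_a>1/2$. Strong clauses have mass at most
$$2\sum_j\binom kj\gamma^{j+1}\mu^j\le2\gamma e^\gamma.$$
Set $\tilde r=(1-1/\gamma)r$ on strong clauses and $\tilde r=r$ on the others. Then $\int(1-\tilde r)^2d\varpi\le20e^\gamma/\gamma$.

Let $\tilde{\mathbb P}$ be the Poisson law with intensity $\tilde r\varpi$. Clauses that are not strong contribute $O(1)$ to the mean of $X$, so Eq. (22) gives $\tilde{\mathbb E}X\le(1-1/\gamma)h+O(1)$. For large $C_K$, Markov's inequality shows that the event
$$\mathcal E=\{X\le(1-\tfrac1{2\gamma})h\}$$
has $\tilde{\mathbb P}(\mathcal E)\ge1/(3\gamma)$.

By Eq. (2), the density $d\tilde{\mathbb P}/d\mathbb P$ has second moment $\exp\int(1-\tilde r)^2d\varpi$. The Cauchy–Schwarz inequality yields
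$$\mathbb P(\mathcal E)\ge\frac{e^{-20e^\gamma/\gamma}}{9\gamma^2}=\frac{K^{-20e^3/\gamma}}{9\gamma^2}\ge2K^{-1/2}$$
for large $K$. Since $m\ge A_0A_1/2$ and $A_1$ is concentrated,
$$\mathbb P\big(m\ge\tfrac14\varepsilon\,e^{h/(2\gamma)}\big)\ge K^{-1/2}. \tag{23}$$

*Step 5: the energy.* Fully negated clauses have density $\alpha p^K=\gamma p/K$. For such a clause, $\varepsilon\zeta/(1-\theta\zeta)\le\min(1,\varepsilon/m_j)$ for each of its $K$ inputs. By Eq. (23), their contribution to $e(\pi)$ is at most
$$\frac{\gamma p}K\big(e^{-\sqrt K}+4e^{-h/(2\gamma)}\big)\le\frac p{8K}.$$
Clauses with a positive literal contribute at most
$$\varepsilon\lambda\rho^k\,\mathbb E\frac m{1-\theta m}=O(\varepsilon L)\,\mathbb E\frac R{1+\varepsilon R}\le O(\varepsilon^{0.9}L)\,\mathbb ER^{0.9}=o(p).$$
Adding the two contributions proves the lemma. ∎

## VII. Conclusion

For every $K\ge2$ and every positive temperature, a sufficiently strong bias makes the RS free energy exact at all clause densities. For large $K$ we located the required bias up to a power of $\beta$. The scale $p\approx e^{-\beta}$ has a simple origin. Near $\alpha\asymp p^{-(K-1)}$, making a variable false costs about $\ln(1/p)$ in entropy, while repairing a fully negated clause gains $\beta$. Once the gain exceeds the cost, every RS solution repairs more clauses than any assignment can.

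The constant $K_0$ produced by our proof is enormous, and the density in Theorem 2 lies in the UNSAT phase. The zero-temperature observation $p^*\approx0.17$ for the SAT phase of $K=3$ is therefore neither proved nor refuted here. It remains to extend Theorem 2 to small $K$, and to find the correct power of $\beta$ in $p^*(\beta)$.

## References

[1] A. Ramezanpour and S. Moghimi-Araghi, *Biased random satisfiability problems: From easy to hard instances*, arXiv:cond-mat/0411433.

[2] J. Larsson and K. Markström, *Biased random k-SAT*, arXiv:1906.05127.

[3] Sumedha, S. Krishnamurthy and S. Sahoo, *Balanced K-SAT and biased random K-SAT on trees*, arXiv:1212.1942.

[4] M. Talagrand, Probab. Theory Relat. Fields **119**, 187 (2001).

[5] D. Panchenko, *On the replica symmetric solution of the K-sat model*, arXiv:1304.6052.

[6] A. Montanari and D. Shah, *Counting good truth assignments of random k-SAT formulae*, Proc. SODA (2007).

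[7] R. Biswas, W.-K. Chen and A. Sen, *On the replica symmetric solution in general diluted spin glasses*, arXiv:2410.15599.

[8] K. He, Z. Li and K. Yang, *Condensation and counting in random k-SAT*, arXiv:2612.43793.

[9] A. Coja-Oghlan, N. Müller and J. B. Ravelomanana, *Belief propagation on the random k-SAT model*, Ann. Appl. Probab. **32** (2022).

[10] OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026); D. Panchenko, arXiv:2611.35973, Theorem 2.1 and references therein.

[11] S. Franz and M. Leone, *Replica bounds for optimization problems and diluted spin systems*, arXiv:cond-mat/0208280.

[12] D. Panchenko and M. Talagrand, *Bounds for diluted mean-fields spin glass models*, arXiv:math/0405357.

[13] M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B **68**, 214403 (2003).

[14] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008); A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, Adv. Math. **333**, 694 (2018).

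[15] L. M. Kirousis, E. Kranakis, D. Krizanc and Y. C. Stamatiou, Random Struct. Algorithms **12**, 253 (1998).
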